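\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\x{{\mathbf{x}}}\def\y{{\mathbf{y}}}\def\z{{\mathbf{z}}}\def\w{{\mathbf{w}}}
\def\e{{\mathbf{e}}}\def\g{{\mathbf{g}}}\def\bc{{\mathbf{c}}}\def\bu{{\mathbf{u}}}
\def\bv{{\mathbf{v}}}\def\bxi{{\boldsymbol{\xi}}}\def\bze{{\boldsymbol{\zeta}}}
\def\A{{\mathbf{A}}}\def\B{{\mathbf{B}}}\def\D{{\mathbf{D}}}\def\bE{{\mathbf{E}}}
\def\I{{\mathbf{I}}}\def\M{{\mathbf{M}}}\def\Q{{\mathbf{Q}}}\def\R{{\mathbf{R}}}
\def\X{{\mathbf{X}}}\def\Y{{\mathbf{Y}}}\def\Z{{\mathbf{Z}}}
\newcommand{\mA}{\mathcal{A}}\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}\newcommand{\mS}{\mathcal{S}}
\newcommand{\mbS}{\mathbb{S}}\newcommand{\E}{\mathbb{E}}
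\newcommand{\reals}{\mathbb{R}}\newcommand{\eps}{\epsilon}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\norm}[1]{\Vert #1\Vert_2}

\title{Tight Lower Bounds for Optimization with\\ Almost Commuting Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber showed that a subgradient variant of Oja's algorithm globally minimizes a convex function of commuting quadratic forms over the unit sphere in $\reals^n$, and that the semidefinite relaxation of this problem is exact. We determine, up to absolute constants, what remains when the subgradient matrices have norm at most $1$ and commutators of norm at most $\eps$. The algorithm is exponentially fragile. For large $n$ and small $\eps$ there is a nonsmooth instance on which, from most starting points and with any step-sizes in $[0,1/2]$, its error stays $\Omega(\min\{1,\log n/\log(1/\eps)\})$ forever, and this rate is tight. For the problem itself the barrier is $\sqrt\eps$: the relaxation can have a gap of this order, and error $\sqrt\eps$ requires $e^{\Omega(n)}$ first-order oracle calls in the worst case. Our main technical result is that these bounds are tight as well. The gap is $O(\sqrt\eps)$ in every dimension and for any number of forms, and expected error $O(\sqrt\eps)$ is attainable with $\mathrm{poly}(n,1/\eps)$ expected calls.
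\end{abstract}

\section{Introduction}
Many spectral problems, starting with the computation of an extreme eigenvalue, can be written as
\begin{align}\label{eq:prob}
f^*:=\min_{\x\in\reals^n:\ \norm{\x}=1}\{f(\x):=g(\mA(\x\x^\top))\},
\end{align}
where $g:\reals^m\to\reals$ is convex, $\A_1,\dots,\A_m$ are real symmetric matrices, and $\mA(\X)=(\trace(\A_i\X))_{i=1}^m$. The problem is nonconvex, and its usual relaxation is
\begin{align}\label{eq:sdp}
F^*:=\min_{\X\in\mS}\{F(\X):=g(\mA(\X))\},\qquad \mS:=\{\X\succeq0:\ \trace(\X)=1\}.
\end{align}
Garber \cite{garber} observed that on matrices with a common eigenbasis, Oja's algorithm \cite{oja} is an instance of the multiplicative weights update method. He deduced that for such matrices $f^*=F^*$, and that Algorithm \ref{alg:oja} below, which stores one vector, solves Problem \eqref{eq:prob} to any accuracy.

An arbitrarily small perturbation can destroy a common eigenbasis, so it is natural to ask how far this assumption can be relaxed. Let $\mG:=\bigcup_{\X\in\mS}\partial F(\X)$ be the set of subgradient matrices, that is, the matrices $\sum_i\g(i)\A_i$ with $\g\in\partial g(\mA(\X))$ and $\X\in\mS$. We call an instance \emph{$\eps$-commuting} if
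\begin{align}\label{eq:ass}
\norm{\B}\le1\quad\text{and}\quad\norm{\B\B'-\B'\B}\le\eps\qquad\text{for all }\B,\B'\in\mG.
\end{align}
This holds, for example, if $g$ is $1$-Lipschitz in the $\ell_\infty$ norm and the $\A_i$ have norms at most $1$ and pairwise commutators of norm at most $\eps$. One cannot simply pass to a nearby commuting instance, since even three almost commuting Hermitian matrices may be far from every commuting triple \cite{davidson}.

We prove two lower bounds for $\eps$-commuting instances and show that both are tight. The first concerns Algorithm \ref{alg:oja}. For $n\ge100$ and $\eps\le1/100$ we construct a maximum of three nearly diagonal quadratic forms on which, from most starting points and for all step-sizes in $[0,1/2]$, every iterate has error $\Omega(\min\{1,\log n/\log(1/\eps)\})$ (Theorem \ref{thm:stall}). A constant step-size attains this rate on every instance with constant probability (Theorem \ref{thm:early}). Thus, to guarantee a small error $\Delta$, the algorithm needs commutators as small as $n^{-\Theta(1/\Delta)}$.

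The second lower bound concerns the problem. The gap $f^*-F^*$ can be $(1-1/n)\sqrt{2\eps}$, and when $m$ is of order $n^2$, any algorithm needs $e^{\Omega(n)}$ calls to a first-order oracle of $g$ to guarantee error $\sqrt\eps$ (Theorem \ref{thm:oracle}). These examples are elementary, and most of our work goes into proving that they cannot be improved. The gap is always $O(\sqrt\eps)$, with a large constant that is independent of both $n$ and $m$. Moreover, a randomized rounding scheme reaches this error in expectation with polynomially many calls (Theorem \ref{thm:main}). Commutators of size $\Theta(\Delta^2)$ therefore suffice for error $\Delta$, and the oracle complexity drops from exponential to polynomial at error $\Theta(\sqrt\eps)$.

\begin{algorithm}[H]
\caption{Oja's algorithm with subgradients (Algorithm 3 in \cite{garber})}\label{alg:oja}
\begin{algorithmic}
\STATE \textbf{Input:} step-sizes $\mu_1,\mu_2,\ldots\in[0,1/2]$
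\STATE \textbf{Init:} $\w_1\gets$ uniformly random unit vector
\FOR{$t=1,2,\dots$}
\STATE $\z_t\gets\w_t/\norm{\w_t}$, and obtain $\B_t\in\partial F(\z_t\z_t^\top)$ from the oracle of $g$
\STATE $\w_{t+1}\gets(\I-\mu_t\B_t)\w_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Notation}
The space of real symmetric $n\times n$ matrices is $\mbS^n$, and $[\A,\B]:=\A\B-\B\A$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The $i$th entry of $\x$ is $\x(i)$, and $\e_i$ is the $i$th standard basis vector. We write $N(0,\Y)$ for the centered Gaussian law with possibly singular covariance $\Y$. A first-order oracle returns a function value and a subgradient. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Lower Bounds for Almost Commuting Instances}
Our point of comparison is the following guarantee for the commuting case.

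\begin{theorem}[Theorem 4 and Remark 4 in \cite{garber}]\label{thm:garber}
Suppose $\A_1,\dots,\A_m$ have a common orthonormal eigenbasis and norms at most $1$, and $\norm{\sum_i\g(i)\A_i}\le1$ for every subgradient $\g$ of $g$ on $[-1,1]^m$. Then $f^*=F^*$. For $\delta\in(0,1)$ and large enough $T$, Algorithm \ref{alg:oja} with a suitable constant step-size satisfies $\min_{t\le T}f(\z_t)-f^*=O(\sqrt{\ln(n/\delta)/T})$ with probability at least $1-\delta$.
\end{theorem}

Even in the commuting case, a coordinate that is needed at the optimum may become extremely small along the way. We arrange for this to happen, and add a perturbation that keeps the coordinate from growing back.

Fix $n\ge100$ and $\eps\in(0,1/100]$, and set
\begin{align*}
\Delta:=\min\left\{\frac14,\ \frac{\ln n}{48\ln(1/\eps)}\right\},\qquad\sigma:=\frac\eps2.
\end{align*}
Since $\eps\ln(1/\eps)\le(\ln100)/100$, we have $\eps\le\Delta/2$. Let $g$ be the maximum of three coordinates, with an oracle that returns $\e_i$ for a maximizing index $i$, and let
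\begin{align*}
\A_1=\mathrm{diag}(1,0,2\Delta,\dots,2\Delta),\qquad
\A_{2},\A_3=\Delta\I-\e_1\e_1^\top\pm\sigma(\e_1\e_2^\top+\e_2\e_1^\top).
\end{align*}
The eigenvalues of $\A_2$ and $\A_3$ lie in $[\Delta-1-\sigma^2,\Delta+\sigma^2]\subset[-1,1]$. The three commutators have norms $\sigma,\sigma,2\sigma$. Hence the instance is $\eps$-commuting. With $b(\z):=\sum_{i\ge3}\z(i)^2$, its objective is
\begin{align}\label{eq:f}
f(\z)=\max\left\{\z(1)^2+2\Delta b(\z),\ \ \Delta-\z(1)^2+\eps|\z(1)\z(2)|\right\}.
\end{align}
Evaluating at $\sqrt{\Delta/2}\,\e_1+\sqrt{1-\Delta/2}\,\e_2$ gives
\begin{align}\label{eq:opt}
f^*\le\Delta/2+\eps\sqrt{\Delta/2}\le0.68\Delta.
\end{align}

Let $q:=\w_1(1)^2+\w_1(2)^2$ and $r_t:=|\w_t(1)/\w_t(2)|$. We have $\E q=2/n$, and $r_1$ is the absolute value of a standard Cauchy variable. So with probability at least $1-2/\sqrt n-\eps$,
\begin{align*}
q\le n^{-1/2}\qquad\text{and}\qquad r_1\le1/\eps.
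\end{align*}
Assume this event. The rest of the argument is deterministic.

While $b(\z_t)\ge2/3$, the first term in \eqref{eq:f} exceeds the second by at least
$2\z_t(1)^2+\Delta/3-\eps|\z_t(1)|\ge\Delta/3-\eps^2/8>0$. In these rounds $\B_t=\A_1$ and $f(\z_t)\ge4\Delta/3$. Suppose there is a first round $t_0$ with $b(\z_{t_0})<2/3$. By then the first coordinate of $\w_1$ has been multiplied by $a:=\prod_{t<t_0}(1-\mu_t)$, the second is unchanged, and the others have been multiplied by $h:=\prod_{t<t_0}(1-2\Delta\mu_t)$. The inequality $b(\z_{t_0})<2/3$ implies $h^2(1-q)<2q$, and so $h^2\le\frac{20}{9}n^{-1/2}\le n^{-1/4}$. Bernoulli's inequality $(1-\mu)^{2\Delta}\le1-2\Delta\mu$ now yields
\begin{align*}
a\le h^{1/(2\Delta)}\le n^{-1/(16\Delta)}\le\eps^3,\qquad\text{and hence}\qquad r_{t_0}=ar_1\le\eps/3.
\end{align*}

We claim that $r_t\le\eps/3$ implies $r_{t+1}\le\eps/3$. If $\B_t=\A_1$ then $r_{t+1}=(1-\mu_t)r_t$. Otherwise $\B_t$ is a maximizer among $\A_2,\A_3$, so its $(1,2)$ entry times $\w_t(1)\w_t(2)$ is nonnegative. The update then gives
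\begin{align*}
r_{t+1}=\frac{|(1-\mu_t\Delta+\mu_t)r_t-\mu_t\sigma|}{d},\qquad d:=1-\mu_t\Delta-\mu_t\sigma r_t\ge\frac34.
\end{align*}
If the expression inside the absolute value is negative, then $r_{t+1}\le\frac43\mu_t\sigma\le\eps/3$. Otherwise we write it as $dr_t+\mu_t(r_t+\sigma r_t^2-\sigma)\le dr_t$, and get $r_{t+1}\le r_t$. This proves the claim.

For all $t\ge t_0$ we thus have $|\z_t(1)|\le\eps/3$, and \eqref{eq:f} gives $f(\z_t)\ge\Delta-\eps^2/9\ge0.99\Delta$. Comparing with \eqref{eq:opt}, every iterate has error at least $\Delta/4$. We have proved the following.

\begin{theorem}\label{thm:stall}
Let $n\ge100$ and $\eps\in(0,1/100]$. There is an $\eps$-commuting instance, given by the maximum of three quadratic forms whose matrices are within $\eps/2$ of diagonal ones, and a first-order oracle for it, with the following property. With probability at least $1-2/\sqrt n-\eps$ over $\w_1$, for every sequence of step-sizes in $[0,1/2]$, Algorithm \ref{alg:oja} satisfies
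\begin{align*}
\inf_{t\ge1}f(\z_t)-f^*\ge\min\left\{\frac1{16},\ \frac{\ln n}{192\ln(1/\eps)}\right\}.
\end{align*}
\end{theorem}

\begin{remark}
For fixed $k\ge1$, a perturbation of size $n^{-k}$ already replaces the vanishing error of Theorem \ref{thm:garber} by the constant $1/(192k)$. Neither the instance nor the bad event depends on the step-sizes, so these may be random or adaptive.
\end{remark}

\subsection{A lower bound for all algorithms}
The next examples limit the relaxation itself, and every method that accesses $g$ through an oracle.

\begin{theorem}\label{thm:oracle}
Let $n\ge2$, $m=n(n+1)/2$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item There is an $\eps$-commuting instance with $f^*-F^*=(1-1/n)\sqrt{2\eps}$.
\item Consider a randomized algorithm that knows $\A_1,\dots,\A_m$, makes at most $q$ calls to a first-order oracle of $g$, and returns a unit vector $\x$. For some $\eps$-commuting instance and oracle, $f(\x)-f^*>\sqrt\eps$ with probability at least $1-2(q+1)e^{-n/8}$.
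\end{enumerate}
\end{theorem}
\begin{proof}
Let the $\A_i$ form an orthonormal basis of $\mbS^n$, so that specifying $g$ is the same as specifying $F$. Put $a=\sqrt{2\eps}\le1$. For a nonempty compact set $U$ of unit vectors, let $F_U(\X)=a\max_{\bu\in U}\bu^\top\X\bu$. Its subgradients are convex combinations of matrices $a\bu\bu^\top$. Two rank-one projections at angle $\phi$ have a commutator of norm $|\sin\phi\cos\phi|\le1/2$, so $F_U$ is $\eps$-commuting. If $U$ is the whole sphere, then $F_U=a\lambda_{\max}$, $f^*=a$ and $F^*=a/n$. This proves the first part.

For the second part, draw a uniformly random unit vector $\bv$, and let $U$ consist of the unit vectors with $|\bu^\top\bv|\le1/2$. Then $f=a$ on $U$, while $f(\bv)=a/4$. For each $\Z\in\mbS^n$ fix a unit leading eigenvector $\bu(\Z)$, independently of $\bv$. If $\bu(\Z)\in U$, the value $a\lambda_{\max}(\Z)$ and the subgradient $a\bu(\Z)\bu(\Z)^\top$ are a valid answer to the query $\Z$, and we let the oracle return them.

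Fix the coins of the algorithm and run it with these answers to all queries. The vectors $\bu(\Z)$ of its queries and its output form a list of at most $q+1$ unit vectors that do not depend on $\bv$. Each lies outside $U$ with probability at most $2e^{-n/8}$, by the estimate $\Pr(\bu^\top\bv\ge s)\le e^{-ns^2/2}$ for spherical caps \cite{ball}. If all of them lie in $U$, then the run on $F_U$ is identical to this one, and its error is at least $3a/4>\sqrt\eps$. Averaging over the coins and then fixing $\bv$ completes the proof.
\end{proof}

\section{Tightness of the Lower Bounds}
\subsection{A dimension-free bound on the relaxation gap}
In Theorem \ref{thm:oracle} the commutators are small only because the subgradients are small. One might expect much worse examples from large families that are far from commuting ones. We show that there are none.

We work over the compact convex set
\begin{align*}
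\mP:=\{(\y,\X)\in\reals^n\times\mbS^n:\ \X\succeq\y\y^\top,\ \trace(\X)=1\}.
\end{align*}
One may think of $\y$ and $\X$ as the first two moments of a random unit vector. Its covariance is $\Y:=\X-\y\y^\top$, and its variance is $p:=\trace(\Y)=1-\norm{\y}^2$. If $p=0$, then $\y$ is a unit vector and $\X=\y\y^\top$. Algorithm \ref{alg:round} reduces $p$ by pulling $\y$ towards a random perturbation of itself. Throughout this subsection,
\begin{align*}
\gamma:=10^{-4},\qquad\tau:=10^{-6},\qquad C_0:=2\cdot10^9,\qquad C:=3\cdot10^9.
\end{align*}

\begin{algorithm}[H]
\caption{Rounding by random perturbations}\label{alg:round}
\begin{algorithmic}
\STATE \textbf{Input:} $\eps\in(0,1)$, matrices $\A_1,\dots,\A_m$, first-order oracle of $g$
\STATE \textbf{Init:} $\y\gets\mathbf{0}$, and $\X\gets$ a point of $\mS$ with $F(\X)\le F^*+\sqrt\eps$
\WHILE{$p:=1-\norm{\y}^2>\sqrt\eps$}
\STATE draw $s$ uniformly from $\{0.1,0.2,\dots,1\}$, and independently $\bxi\sim N(0,\X-\y\y^\top)$
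\STATE $\bc\gets\y+\gamma\sqrt{1+s^2}\,\bxi$, and $\eta\gets C_0\sqrt\eps\,p^{-1/4}$
\STATE $(\y,\X)\gets$ a minimizer of $F(\X')-2\eta\bc^\top\y'$ over $\mP$, up to error $10\eps^{7/8}$
\ENDWHILE
\RETURN $\x=\y/\norm{\y}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eps>0$, and suppose $\norm{[\B,\B']}\le\eps$ for all $\B,\B'\in\mG$. Then
\begin{align*}
f^*-F^*\le C\sqrt\eps.
\end{align*}
If in addition $\eps<1$ and $\norm{\B}\le1$ for all $\B\in\mG$, then Algorithm \ref{alg:round} returns a unit vector with $\E f(\x)-F^*\le C\sqrt\eps$. It can be implemented with an expected number $O(n\eps^{-17/8})$ of oracle calls and Euclidean projections onto $\mS$ or $\mP$.
\end{theorem}

We analyze one iteration in two lemmas. Fix $(\y,\X)\in\mP$ with $p>0$, let $\eta=C_0\sqrt\eps\,p^{-1/4}$, and define
\begin{align}\label{eq:V}
V(\bc):=\min_{(\y',\X')\in\mP}\left\{\frac{F(\X')-F(\X)}{\eta}+\left(1-\norm{\y'}^2\right)+\norm{\y'-\bc}^2\right\}.
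\end{align}
The last two terms sum to $1-2\bc^\top\y'+\norm{\bc}^2$. So, up to scaling and an additive constant, this is the convex program in Algorithm \ref{alg:round}.

\begin{lemma}\label{lem:dual}
For every $\bc\in\reals^n$ there are a unit vector $\x$ and a matrix $\M=\B/\eta+\lambda\I\succeq0$, with $\B\in\mG$ and $\lambda\in\reals$, such that $\M\x=\bc$ and
\begin{align*}
V(\bc)\le p+\norm{\bc-\y}^2-\ell,\qquad\text{where}\quad\ell:=(\x-\y)^\top\M(\x-\y)+\trace(\M\Y).
\end{align*}
\end{lemma}
\begin{proof}
Let $(\y^+,\X^+)$ attain \eqref{eq:V}. By first-order optimality there is $\B\in\partial F(\X^+)$ such that this pair minimizes $\trace(\B\X')/\eta-2\bc^\top\y'$ over $\mP$. Also $F(\X^+)-F(\X)\le\trace(\B(\X^+-\X))$. Since $(\x,\x\x^\top)\in\mP$ for every unit vector $\x$, it follows that
\begin{align}\label{eq:lin}
V(\bc)\le\trace(\B(\x\x^\top-\X))/\eta+1-2\bc^\top\x+\norm{\bc}^2.
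\end{align}
Let $\x$ minimize the right-hand side over the sphere. A Lagrange multiplier $\lambda$ gives $\M\x=\bc$ for $\M=\B/\eta+\lambda\I$. Replacing $\x$ by another unit vector $\x'$ changes the right-hand side by $(\x'-\x)^\top\M(\x'-\x)\ge0$. The multiples of the vectors $\x'-\x$ are dense in $\reals^n$, so $\M\succeq0$. (This is the classical optimality condition for trust-region problems \cite{more}.)

As $\trace(\x\x^\top-\X)=0$, we may replace $\B/\eta$ by $\M$ in \eqref{eq:lin}. Using $\bc=\M\x$, $\X=\y\y^\top+\Y$ and $1=p+\norm{\y}^2$, we get
\begin{align*}
V(\bc)\le p+\norm{\y}^2+\norm{\bc}^2-\x^\top\M\x-\y^\top\M\y-\trace(\M\Y).
\end{align*}
Subtracting and adding $2\y^\top\bc=2\y^\top\M\x$ gives the claim.
\end{proof}

For each $\bc$, the tuples $(\y^+,\X^+,\B,\x)$ admissible in this proof form a nonempty subset of a fixed compact set, and the correspondence has a closed graph. Taking the lexicographically smallest tuple makes $\x$, $\M$ and $\ell$ Borel functions of $\bc$, and we fix this choice. The next lemma is the only step in the proof of Theorem \ref{thm:main} that uses the commutator bound.

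\begin{lemma}\label{lem:key}
If $\bc$ is drawn as in Algorithm \ref{alg:round}, then $\E\,\ell(\bc)\ge3\gamma^2p$.
\end{lemma}

The idea is as follows. If $\ell$ is small, then the approximate kernel of $\M$ carries most of $\Y$ and is nearly orthogonal to $\bc$. Take ten values of $\bc$ on a line with direction $\bze\sim N(0,\Y)$. Small commutators force the projections of $\bze$ onto the ten kernels to be nearly orthogonal. But ten nearly orthogonal projections cannot all retain a large part of $\bze$.

\begin{proof}
Suppose $\E\,\ell(\bc)<3\gamma^2p$. Let $\bxi,\bze\sim N(0,\Y)$ be independent, and for $j=1,\dots,10$ set
\begin{align*}
s_j=j/10,\qquad\bc_j=\y+\gamma(\bxi+s_j\bze).
\end{align*}
Let $\x_j,\M_j,\ell_j$ be the objects associated with $\bc_j$. Write $\bar\E$ for the expectation that also averages over a uniformly random $j$. Under $\bar\E$, the vector $\bc_j$ has the law of $\bc$. Therefore
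\begin{align}\label{eq:mom}
\bar\E\,\ell_j<3\gamma^2p,\qquad\bar\E\norm{\bc_j-\y}^2\le2\gamma^2p,\qquad\bar\E\norm{\bc_j}^2\le1-p+2\gamma^2p\le1.
\end{align}
In place of the projection onto the kernel of $\M_j$ we use the symmetric matrix
\begin{align*}
\Q_j:=\tau\R_j(\I-\M_j)=-\tau\I+\tau(1+\tau)\R_j,\qquad\R_j:=(\tau\I+\M_j)^{-1}.
\end{align*}
For $u\ge0$, the number $\tau(1-u)/(\tau+u)$ lies in $[-\tau,1]$ and is at least $1-2u/\tau$. Hence
\begin{align}\label{eq:Q}
-\tau\I\preceq\Q_j\preceq\I,\qquad\trace(\Q_j\Y)\ge p-2\ell_j/\tau.
\end{align}
Next, $[\R_j,\R_k]=\R_j\R_k[\M_j,\M_k]\R_k\R_j$ and $\norm{[\M_j,\M_k]}\le\eps/\eta^2=\sqrt p/C_0^2$. Since $\norm{\R_j}\le1/\tau$, this gives
\begin{align}\label{eq:kappa}
\norm{[\Q_j,\Q_k]}\le\kappa:=\frac{(1+\tau)^2\sqrt p}{\tau^2C_0^2}\le2.6\cdot10^{-7}\sqrt p.
\end{align}
Finally, $\M_j\x_j=\bc_j$ implies $(\I-\M_j)\bc_j=\M_j(\x_j-\y)-\M_j(\bc_j-\y)$. We have $\norm{\tau\R_j\M_j^{1/2}}\le\sqrt\tau/2$ and $\norm{\tau\R_j\M_j}\le\tau$, so
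$\norm{\Q_j\bc_j}\le\frac12\sqrt{\tau\ell_j}+\tau\norm{\bc_j-\y}$. By \eqref{eq:mom},
\begin{align}\label{eq:kill}
\bar\E\norm{\Q_j\bc_j}^2\le\frac\tau2\cdot3\gamma^2p+2\tau^2\cdot2\gamma^2p\le2\tau\gamma^2p.
\end{align}
We now derive incompatible bounds on the vector $\bu:=\frac1{10}\sum_{j}\Q_j\bze$.

\emph{Lower bound.} Decompose $\bze=\bze_j'+\bze_j''$, where
\begin{align*}
\bze_j'=\frac{s_j(\bxi+s_j\bze)}{1+s_j^2},\qquad\bze_j''=\frac{\bze-s_j\bxi}{1+s_j^2}.
\end{align*}
The vectors $\bze_j''$ and $\bxi+s_j\bze$ are jointly Gaussian and uncorrelated. So $\bze_j''$ is independent of the pair $(\bze_j',\Q_j)$. Its covariance is $\Y/(1+s_j^2)$, and $\E\norm{\bze_j'}^2\le p/2$. By \eqref{eq:Q},
\begin{align*}
\E[\bze^\top\Q_j\bze]=\E[(\bze_j')^{\top}\Q_j\bze_j']+\frac{\E\trace(\Q_j\Y)}{1+s_j^2}\ge-\frac{\tau p}2+\frac p2-\frac{2\E\,\ell_j}\tau.
\end{align*}
Averaging over $j$ gives $\E[\bze^\top\bu]\ge(\frac{1-\tau}2-\frac{6\gamma^2}\tau)p\ge0.4p$. Since $\E\norm{\bze}^2=p$, the Cauchy--Schwarz inequality yields
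\begin{align}\label{eq:low}
\E\norm{\bu}^2\ge0.16p.
\end{align}

\emph{Upper bound.} For $j\ne k$ we have $\bc_j-\bc_k=\gamma(s_j-s_k)\bze$, and so
\begin{align*}
\gamma(s_j-s_k)\Q_j\Q_k\bze=\Q_k\Q_j\bc_j+[\Q_j,\Q_k]\bc_j-\Q_j\Q_k\bc_k.
\end{align*}
As $|s_j-s_k|\ge1/10$, it follows that
\begin{align*}
\norm{\Q_j\Q_k\bze}\le\frac{10}\gamma\left(\norm{\Q_j\bc_j}+\norm{\Q_k\bc_k}+\kappa\norm{\bc_j}\right).
\end{align*}
Expand $\norm{\bu}^2=\frac1{100}\sum_{j,k}\bze^\top\Q_j\Q_k\bze$, and bound each of the ten diagonal terms by $\norm{\bze}^2$. By Cauchy--Schwarz, \eqref{eq:mom}, \eqref{eq:kappa} and \eqref{eq:kill},
\begin{align*}
\E\norm{\bu}^2&\le\frac p{10}+\frac{10}\gamma\,\bar\E\Big[\norm{\bze}\big(2\norm{\Q_j\bc_j}+\kappa\norm{\bc_j}\big)\Big]\\
&\le\frac p{10}+20\sqrt{2\tau}\,p+\frac{10\kappa\sqrt p}\gamma\le(0.1+0.029+0.026)p.
\end{align*}
This contradicts \eqref{eq:low}.
\end{proof}

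\begin{proof}[Proof of Theorem \ref{thm:main}]
The two lemmas give $\E V(\bc)\le p+2\gamma^2p-3\gamma^2p=(1-\gamma^2)p$. Suppose $(\y',\X')$ minimizes $F(\X')-2\eta\bc^\top\y'$ over $\mP$ up to error $\beta\ge0$, and let $p'=1-\norm{\y'}^2$. Dropping the last term in \eqref{eq:V} shows that $F(\X')-F(\X)+\eta p'\le\eta V(\bc)+\beta$. Consider the potential
\begin{align*}
\Phi(\y,\X):=F(\X)+\tfrac43C_0\sqrt\eps\left(1-\norm{\y}^2\right)^{3/4}.
\end{align*}
By concavity, $\frac43C_0\sqrt\eps\,((p')^{3/4}-p^{3/4})\le\eta(p'-p)$. Hence
\begin{align}\label{eq:drift}
\E\,\Phi(\y',\X')-\Phi(\y,\X)\le-\gamma^2\eta p+\beta=-20\sqrt\eps\,p^{3/4}+\beta.
\end{align}

The continuous function $\Phi$ attains its minimum on $\mP$. By \eqref{eq:drift} with $\beta=0$, every minimizer has $p=0$, so the minimum equals $f^*$. If $\X^*$ solves \eqref{eq:sdp}, then $f^*\le\Phi(\mathbf 0,\X^*)=F^*+\frac43C_0\sqrt\eps$. This proves the first claim.

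In Algorithm \ref{alg:round}, every iteration has $p>\sqrt\eps$ and $\beta=10\eps^{7/8}$. It therefore decreases $\Phi$ by at least $10\eps^{7/8}$ in conditional expectation. The potential is bounded, is never below $F^*$, and starts at no more than $F^*+(\frac43C_0+1)\sqrt\eps$. By optional stopping, the expected number of iterations is $O(\eps^{-3/8})$, and the expected final potential is at most the initial one. At termination, $\X-\x\x^\top=\Y-p\x\x^\top$ has nuclear norm at most $2p\le2\sqrt\eps$. The subgradient inequality at $\x\x^\top$ then gives $f(\x)\le F(\X)+2\sqrt\eps$. Thus $\E f(\x)-F^*\le(\frac43C_0+3)\sqrt\eps\le C\sqrt\eps$.

It remains to count oracle calls. The set $\mP$ has Euclidean diameter at most $3$, and the objective of an iteration has subgradients of Euclidean norm at most $\sqrt n+2\eta\norm{\bc}$. Here $\eta\le C_0$ and $\E\norm{\bc}^2\le1$. The projected subgradient method \cite{beck} therefore reaches error $10\eps^{7/8}$ in $O(n\eps^{-7/4})$ steps, in expectation conditionally on the past. The initialization takes $O(n/\eps)$ steps. The expected total is $O(n\eps^{-17/8})$.
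\end{proof}

\subsection{A matching upper bound for Oja's algorithm}
The bound of Theorem \ref{thm:stall} is matched by stopping Algorithm \ref{alg:oja} before the perturbation is amplified. Here we can afford to lose polynomial factors in $n$, so a crude approximation by commuting matrices, in the spirit of Pearcy and Shields \cite{pearcy}, is enough.

\begin{lemma}\label{lem:near}
Under \eqref{eq:ass} with $\eps>0$, there is an orthonormal basis in which every $\B\in\mG$ is within spectral distance $\rho:=\sqrt{8n^3\eps}$ of a diagonal matrix of norm at most $1$.
\end{lemma}
\begin{proof}
We split $\reals^n$ repeatedly into orthogonal blocks, maintaining that the compressions of $\mG$ to each block have commutators of norm at most $2\eps$. Suppose that on some block the compression of some $\B\in\mG$ has two eigenvalues more than $\rho$ apart. Its spectrum then has a gap of length at least $\rho/n$. Split the block at this gap, so that the compression becomes $\B_+\oplus\B_-$ with $\lambda_{\min}(\B_+)-\lambda_{\max}(\B_-)\ge\rho/n$.

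The off-diagonal block $\bE$ of any other compression satisfies $\norm{\B_+\bE-\bE\B_-}\le2\eps$. Testing this on the leading singular vectors of $\bE$ gives $\norm{\bE}\le2\eps n/\rho=\rho/(4n^2)$. Passing to either new block increases commutator norms by at most $2(2\eps n/\rho)^2=\eps/n$. There are fewer than $n$ splits, so the invariant is maintained.

When no split is possible, every compression is within $\rho/2$ of a multiple of the identity with coefficient in $[-1,1]$. The discarded off-diagonal parts have total norm at most $\rho/4$. Any orthonormal basis adapted to the final blocks therefore works.
\end{proof}

\begin{theorem}\label{thm:early}
Let $n\ge3$, $\eps\in(0,1/2]$ and $\delta\in(0,1)$, and put $\theta=\frac1{16}\ln(1/\eps)$. Run Algorithm \ref{alg:oja} on an $\eps$-commuting instance for $T\ge\theta(\theta+2)$ rounds with the constant step-size $\mu=\theta/T$. Then with probability at least $1-\delta$,
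\begin{align*}
\min_{t\le T}f(\z_t)-F^*=O\left(\min\left\{1,\ \frac{\ln(n/\delta)}{\ln(1/\eps)}\right\}\right).
\end{align*}
\end{theorem}
\begin{proof}
The error never exceeds $2$, so we may assume $\eps\le(\delta/(6n^3))^4$. With $\alpha:=\delta n^{-3/2}$, this implies $\rho e^{4\theta}\le\alpha/2$. Let $\bv_1,\dots,\bv_n$ be the basis from Lemma \ref{lem:near}, which does not depend on $\w_1$. Each $\bv_i^\top\w_1$ has density at most $\sqrt{n/(2\pi)}$. So with probability at least $1-\delta$ we have $|\bv_i^\top\w_1|\ge\alpha$ for all $i$, which we now assume.

Let $\D_t=\sum_id_t(i)\bv_i\bv_i^\top$ be the approximation of $\B_t$ from Lemma \ref{lem:near}. By telescoping, the ordered products of the matrices $\I-\mu\B_t$ and of the matrices $\I-\mu\D_t$ differ in norm by at most $\rho\theta e^\theta\le\frac\alpha2e^{-2\theta}$. Since $\mu\le1/2$, we also have $\prod_t(1-\mu d_t(i))\ge e^{-2\theta}$. Hence $\norm{\w_{T+1}}\ge\frac\alpha2\prod_t(1-\mu d_t(i))$ for every $i$.

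We now follow the potential argument of \cite{garber}. The inequalities $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ and $\norm{\w_{t+1}}^2\le\norm{\w_t}^2\exp(-2\mu\z_t^\top\B_t\z_t+\mu^2)$ give
\begin{align*}
\ln\frac\alpha2-\mu\min_i\sum_{t=1}^Td_t(i)-\mu^2T\le\ln\norm{\w_{T+1}}\le-\mu\sum_{t=1}^T\z_t^\top\B_t\z_t+\frac{\mu^2T}2.
\end{align*}
If $\X^*$ solves \eqref{eq:sdp}, then $\min_i\sum_td_t(i)\le\sum_t\trace(\B_t\X^*)+\rho T$. By convexity of $F$,
\begin{align*}
\min_{t\le T}f(\z_t)-F^*\le\frac1T\sum_{t=1}^T\trace\big(\B_t(\z_t\z_t^\top-\X^*)\big)\le\frac{3\mu}2+\rho+\frac{\ln(2/\alpha)}\theta.
\end{align*}
Both $\mu$ and $\rho$ are at most $1/\theta$, and the theorem follows.
\end{proof}

\section{Application to Joint Numerical Ranges}
The joint numerical range of $\A_1,\dots,\A_m$ is the set of vectors $(\x^*\A_i\x)_{i=1}^m$ with $\norm{\x}=1$. For commuting Hermitian matrices it is a polytope, which explains the equality $f^*=F^*$ in Theorem \ref{thm:garber}. Theorem \ref{thm:main} shows that its convexity is stable, with no dependence on the size, number or norms of the matrices.

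\begin{corollary}
Let $\eps>0$, and let $\A_1,\dots,\A_m$ be real symmetric or complex Hermitian matrices with $\norm{[\A_i,\A_j]}\le\eps$ for all $i,j$. For every $\X_0\succeq0$ of unit trace over the same field, there is a unit vector $\x$ over that field with
\begin{align*}
\max_{i\le m}|\x^*\A_i\x-\trace(\A_i\X_0)|\le C\sqrt\eps.
\end{align*}
\end{corollary}
\begin{proof}
In the real case, apply the first part of Theorem \ref{thm:main} to the function $F(\X)=\max_i|\trace(\A_i(\X-\X_0))|$. It has $F^*=0$, and its subgradients lie in the convex hull of the matrices $\pm\A_i$.

In the complex case, regard each matrix as a real symmetric operator on $\mathbb{C}^n=\reals^{2n}$. This preserves products, norms and quadratic forms, and it doubles real parts of traces. Apply the real case with half the image of $\X_0$.
\end{proof}

\begin{remark}
The order $\sqrt\eps$ is needed already for two real $2\times2$ matrices. Take $\sqrt{\eps/2}\,(\e_1\e_1^\top-\e_2\e_2^\top)$ and $\sqrt{\eps/2}\,(\e_1\e_2^\top+\e_2\e_1^\top)$. Their commutator has norm $\eps$, and their real joint numerical range is a circle of radius $\sqrt{\eps/2}$.
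\end{remark}

\section{Discussion and Related Work}
The question on online learning raised in \cite{garber} was recently answered. Zheng \cite{zheng} proved Garber's conjecture that every fixed step-size incurs linear regret on some oblivious sequence. Buzaglo, Garber, Hazan and Shamir \cite{buzaglo} showed that one random heavy-tailed step-size gives expected regret $O(\sqrt{T\log n\log T})$ on every bounded oblivious sequence. Neither result settles the behavior of Algorithm \ref{alg:oja}. Its matrices depend on the iterates, so they are not oblivious, and they must be subgradients of one convex function. Also, the sequences in \cite{zheng} are built for a given step-size or schedule, and their commutators are not required to be small. Theorem \ref{thm:stall} uses one nearly diagonal instance against all step-sizes in $[0,1/2]$.

There is a large literature on approximating almost commuting matrices by commuting ones. For two Hermitian matrices a dimension-free approximation exists by Lin's theorem \cite{lin}, and Kachkovskiy and Safarov \cite{ks} obtained the optimal distance $O(\sqrt\eps)$. For larger families no dimension-free approximation is possible \cite{voiculescu,davidson}. Hastings \cite{hastings} discusses the weaker goal of approximately measuring several such matrices at once, with an error that depends on their number. Combining Lemma \ref{lem:near} with the commuting case would bound the relaxation gap only by $O(n^{3/2}\sqrt\eps)$. Theorem \ref{thm:main} avoids this route, and we are not aware of an earlier bound that tends to zero with $\eps$ uniformly in $n$ and $m$.

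Among results on quadratic maps, the closest in spirit is due to Barvinok \cite{barvinok}. He showed that the image of a map given by positive definite forms is within an absolute constant of its convex hull in relative entropy. That result needs no commutator assumption, and its bound does not tend to zero. The strategy of rounding to rank one by repeatedly increasing the norm of a mean vector appears in the work of Barak, Kothari and Steurer \cite{bks}, where it is carried out by reweighting. Our step instead solves a perturbed convex program, and Lemma \ref{lem:key} controls its cost through commutators.

Several questions remain open. We did not optimize $C$, and the best constant lies somewhere between $\sqrt2$ and $3\cdot10^9$. The example in Theorem \ref{thm:stall} relies on a kink of $g$, so it says nothing about smooth objectives or about variants of Algorithm \ref{alg:oja} that inject noise. Finally, Algorithm \ref{alg:round} stores an $n\times n$ matrix. It would be interesting to know whether error $O(\sqrt\eps)$ can be reached efficiently with linear memory.

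\end{document}
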